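# Runtime Analysis of Random Local Search with Problem-Independent Auxiliary Objectives: Objective Selection Is Universal

Claude

*Autonomous unpublished manuscript*

***Abstract*—The EA+RL method lets an agent choose the objective that random local search (RLS) optimizes in each iteration. Its known polynomial bounds on the JUMP function use auxiliary objectives that contain the hidden optimum. We show that auxiliary objectives need no knowledge of the problem, provided that the agent may be an arbitrary algorithm and not only Q-learning.**

**We construct a constant number of objectives, depending only on the length $n$, such that switching between them without feedback brings RLS to any prescribed bit string in $O(n\log^4 n)$ iterations with high probability. Hence an agent that sees only target values solves every problem class of polynomial black-box complexity $Q$ in $O(Qn\log^4 n)$ expected iterations, while some such classes require $\Omega(Qn\log n)$. On JUMP with an unknown optimum and gap $l\le n/2-2\sqrt{n\ln n}$ we obtain expected runtime $O(n\log^4 n)$. If the agent also sees the value of the selected objective, then two fixed auxiliary objectives give $Qn(\log n)^{O(1)}$ for every class. One auxiliary objective is not enough.**

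## I. INTRODUCTION

Auxiliary objectives can lead a search heuristic through plateaus and out of local optima of its target objective [10], [11]. The EA+RL method [6] selects them online: an agent watches the target values and decides which objective the optimizer uses next.

### A. EA+RL: What Do the Auxiliary Objectives Know?

Antipov and Buzdalova [1] analysed EA+RL on the JUMP function with gap $l$ and two auxiliary objectives, LEFTBRIDGE and RIGHTBRIDGE. Using restarts, they obtained the expected runtime $O(n^2\log n/l)$. Bendahi, Fradin and Lerasle [2] improved it to $\Theta(n^2/l^2+n\log n)$ by computing the reward from the selected objective.

In both works the bridges are built from the same hidden string as the target, so RIGHTBRIDGE points directly at the optimum. This choice is discussed in [1], where it is noted that other strings could make the bridges useless or harmful. Thus it has been unclear whether the success comes from selecting objectives or from the knowledge placed in them.

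### B. Research Questions

We consider three questions. (i) Which problems can be solved efficiently by objective selection if the auxiliary objectives are fixed before the problem is known? (ii) How much time is lost by acting only through the choice of an objective? (iii) How many auxiliary objectives are needed?

### C. Optimizing Arbitrary Functions by Selecting Objectives

With fixed auxiliary objectives, EA+RL is a black-box algorithm, so it cannot beat the unrestricted black-box complexity $Q$ of a problem class [9]. We show that, up to a factor nearly linear in $n$, this is its only limitation.

- A constant number of fixed objectives steer RLS to any string in $O(n\log^4n)$ iterations with high probability (Theorem 1). Up to a factor $O(\log^3 n)$, they replace all $2^n$ ONEMAX functions.
- An agent that sees only target values achieves expected runtime $O(Qn\log^3n\log(nQ))$ (Theorem 2). An overhead of $\Omega(n\log n)$ per query is unavoidable in general (Theorem 5).
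- JUMP with $l\le n/2-2\sqrt{n\ln n}$ is solved in $O(n\log^4n)$ expected iterations by objectives and an agent that know neither $l$ nor the optimum (Theorem 3).
- For agents that also see the value of the selected objective, two auxiliary objectives give $Qn(\log n)^{O(1)}$ (Theorem 4). One can leave an exponential gap (Theorem 6).
- Even $2^{n/20}$ fixed bridge-like or monotone objectives give superpolynomial runtime on JUMP for $l\to\infty$ and almost all optima (Theorem 7).

These results describe the power of the selection framework. Our agents and objectives are explicit but designed for the purpose, and we make no claim about Q-learning with these objectives.

Helpers independent of the target were studied experimentally in [14]. Switching between improving and worsening acceptance solves the classical JUMP function in polynomial time, but does not traverse plateaus [3]. Steering evolution by a sequence of landscapes was proposed for antibiotic therapy in [12]. We know of no earlier result in which a fixed small set of landscapes steers the search to every point.

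Several of our tools have precedents. Counters and markers are stored inside the search point in memory-restricted black-box algorithms [7], [8], although those algorithms choose their own mutations. Storing a bit as a parity is familiar from write-once memories [13], and buffers of doubling size from dynamic data structures [4].

Section II defines the model. Section III analyses a constant number of objectives, and Section IV reduces this number to two. Section V compares the results with lower bounds.

## II. PROBLEM STATEMENT

### A. Algorithm Description

A target $f:\{0,1\}^n\to\mathbb R$ is to be maximized. A *portfolio* $G$ is a set of auxiliary objectives chosen independently of $f$.

**Algorithm 1** RLS controlled by an agent

> **while** the current individual $x$ is not an optimum of $f$ **do**
> &emsp;the agent selects $g\in G\cup\{f\}$
> &emsp;$y\leftarrow x$ with one uniformly random bit flipped
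> &emsp;**if** $g(y)\ge g(x)$ **then** $x\leftarrow y$
> &emsp;the agent receives $f(x)$
> **end while**

The *runtime* is the number of iterations. A *target-only agent* is any randomized rule based on its past choices and the target values received. This is the information available to the agent in [1]. An *informed agent* also receives $g(x)$. A *schedule* is a fixed sequence of auxiliary objectives and uses no feedback.

The black-box complexity $Q$ of a class of targets is the best worst-case expected number of queries until an optimum is queried, when arbitrary strings may be queried.

Throughout, $n$ is sufficiently large and $L=\lceil\log_2n\rceil$. Upper bounds hold for every initial individual. In lower bounds the initial individual is $0^n$, as in [1].

### B. Definition of Objectives

Let $\mathrm{OM}_z(x)$ be the number of positions in which $x$ agrees with $z$. The function $\mathrm{JUMP}_{l,z}(x)$ equals $\mathrm{OM}_z(x)$ if $l<\mathrm{OM}_z(x)<n-l$ or $x=z$, and equals $0$ otherwise. We write $|x|$ for the number of ones in $x$, and $\mathrm{bin}(x)$ for the number with binary digits $x$.

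The objectives that we construct are integer-valued and use the following three notions.

*Cells.* For a set $C$ of positions, $x[C]$ is the parity of the bits of $x$ in $C$. We call $C$ a *cell* and $x[C]$ its *value*. Any flip in a cell toggles its value, so large cells can be changed quickly.

*Locks.* Let $\langle g,h\rangle=Wg+h$, where $W$ exceeds the difference of any two values of $h$. A flip is then decided by $g$ if it changes $g$, and by $h$ otherwise. Let $\mathrm{lock}_{C,p}(x)$ be $1$ if $x[C]=p$ and $0$ otherwise. If $x[C]=p$, then $\langle\mathrm{lock}_{C,p},g\rangle$ rejects all flips in $C$ and decides the others by $g$.

By *RLS on $U$* we mean the process in which the objectives depend only on the positions in $U$ and all other flips are rejected. The mutated position is still uniform among all $n$ positions. If the parity of a disjoint set $C$ is known, a lock lets RLS on $U\cup C$ imitate RLS on $U$. This doubles the number of objectives.

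*Phases.* Fix $\lambda\ge1$. A *phase of width $w$* consists of $\lceil\lambda n/w\rceil$ iterations with one objective. Every phase below has the following form. There are disjoint cells, each of size at least $w$, such that the first mutation in each of them is a strict improvement and all other mutations are rejected. The phase *fails* if one of these cells is not hit, which has probability at most $ne^{-\lambda}$. Prolonging a phase does no harm.

We describe schedules assuming that no phase fails, and take a union bound at the end.

## III. RUNTIME ANALYSIS WITH A CONSTANT NUMBER OF OBJECTIVES

**Theorem 1** (Steering)**.** *There is a portfolio of at most 173 polynomial-time computable objectives with the following property. For every $z\in\{0,1\}^n$ and $0<\varepsilon\le1/2$ there is a schedule of length $O(n\log^3n\log(n/\varepsilon))$ that ends in $z$ with probability at least $1-\varepsilon$ from every initial individual.*

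A schedule supplies only $O(1)$ bits of information per iteration, and a given position is mutated only once in $n$ iterations on average. Writing $z$ bit by bit would therefore take quadratic time. We write into large cells first and copy their values in parallel into smaller and smaller cells. The construction has three steps.

### A. The First Step: Writing Cell by Cell

**Lemma 1** (Register)**.** *Let $R$ be the union of disjoint cells $R_1,\dots,R_q$ of size at least $w$, and let $v=(x[R_1],\dots,x[R_q])$. There are 13 objectives such that, for every $y\in\{0,1\}^q$, a schedule of at most $2q+1$ phases of width $w$ brings RLS on $R$ from any state to $v=y$.*

*Proof:* One phase with the objective $-|v|$ gives $v=0$. Let $\mathrm{last}(v)$ be the index of the last one in $v$, with $\mathrm{last}(0)=0$. We use two moves: *append* switches on entry $\mathrm{last}(v)+1$, and *erase* switches off a one in entry $\mathrm{last}(v)-1$.

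For $j=1,\dots,\mathrm{last}(y)$ we append, and then erase if $j\ge2$ and $y_{j-1}=0$. After step $j$ we have $v=y_1\cdots y_{j-1}10^{q-j}$, so we end in $y$.

It remains to implement the moves. The *type* of a nonzero vector $v$ is
$$\bigl(|v|\bmod3,\ \ \mathrm{last}(v)\bmod2,\ \ v_{\mathrm{last}(v)-1}\bigr),$$
where $v_0$ is read as $1$. For a move $v\to v'$ we use the objective that equals $2$ on vectors of the same type as $v'$, equals $1$ on vectors whose weight is congruent to $|v|$ modulo $3$, and equals $0$ elsewhere. The third entry of the type of $v'$ is $1$ after an append and $0$ after an erase. Thus this type determines the objective, and 12 objectives suffice.

All neighbours of $v'$ have a different weight modulo $3$, so they are rejected. A neighbour of $v$ is accepted only if it has the type of $v'$, and then it has weight $|v'|$. We check that $v'$ is the only such neighbour.

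- For an append, switching on an entry before $\mathrm{last}(v)$ gives the wrong second entry of the type. Switching on an entry after $\mathrm{last}(v)+1$ gives the wrong third entry.
- For an erase, switching off an entry before $\mathrm{last}(v)-1$ gives the wrong third entry. Switching off the last one decreases $\mathrm{last}(v)$ by exactly one and gives the wrong second entry. ∎

A register lets us replace many objectives by few.

**Lemma 2** (Selection by a register)**.** *Let $R$ be as in Lemma 1. Let $g_{y,a}$, for $y\in\{0,1\}^q$ and $1\le a\le k$, be objectives on a set $U$ disjoint from $R$. Then RLS on $U\cup R$ with $2k+26$ objectives can imitate RLS on $U$ with the objectives $g_{y,a}$. Each setting of the index $y$ costs at most $2q+1$ phases of width $w$ and requires the current value of $x[U]$ to be known.*

*Proof:* We set $v=y$ with the objectives of Lemma 1 under a lock on $U$, which takes 26 objectives. After that $x[R]$ is known, and we use the $2k$ objectives $\langle\mathrm{lock}_{R,p},\,g_{v,a}\rangle$, in which $v$ is read from the evaluated string. ∎

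### B. The Second Step: Writing a Block in Parallel

**Lemma 3** (Block)**.** *Let $w=2^J$, and let $V$ be a set of at least $2Lw$ positions. There are 29 objectives such that, for every $y\in\{0,1\}^w$, a schedule of $O(w\log L)$ phases and $O(\lambda nL)$ iterations brings RLS on $V$ from any state to a state with $y$ in the first $w$ positions of $V$.*

*Proof:* The first phase has width $1$ and sets all bits of $V$ to zero by minimizing their sum.

Choose disjoint areas $A_J,\dots,A_0\subset V$ of $w$ positions each, where $A_J$ consists of the first $w$ positions. Divide $A_j$ into $2^j$ cells of size $w/2^j$. Outside the areas choose a register $R$ of $q=\lceil\log_2(4J+4)\rceil$ cells of size $w$. There is enough room, since $J+1\le L$ and $q\le L$. Put $U=V\setminus R$.

We use $2J+2$ *instructions*:

- $\mathrm{Set}(b)$, for $b\in\{0,1\}$, gives the only cell of $A_0$ the value $b$.
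- $\mathrm{Left}(j)$ and $\mathrm{Right}(j)$, for $1\le j\le J$, copy the cell values of $A_{j-1}$ to the first or the second half of the cells of $A_j$.

Let $S$ be the union of the destination cells of an instruction. The objective of this instruction is
$$\langle\mathrm{lock}_{U\setminus S,p},\ \text{number of destination cells with the required value}\rangle. \tag{1}$$
With the correct $p$, the source cells are locked, and a flip is accepted exactly when it hits a destination cell with a wrong value. So an instruction with destination in $A_j$ is one phase of width $w/2^j$.

We write a string of length $2^j$ into the cells of $A_j$ recursively. For $j=0$ we use $\mathrm{Set}$. For $j\ge1$ we write the first half into $A_{j-1}$, execute $\mathrm{Left}(j)$, write the second half into $A_{j-1}$, and execute $\mathrm{Right}(j)$. The recursive calls do not touch $A_j$. For $j=J$ this writes $y$. All cell values along the way are determined by $y$, so all parities needed for locks are known.

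There are at most $2w/2^j$ instructions with destination in $A_j$, and together they take at most
$$\frac{2w}{2^j}\left\lceil\frac{\lambda n2^j}{w}\right\rceil\le4\lambda n$$
iterations. Over all $j$, we execute $O(w)$ instructions in $O(\lambda nL)$ iterations.

Finally, we apply Lemma 2 with $k=1$ to the $4J+4$ objectives (1). This adds $O(wq)$ phases of width $w$, which take $O(\lambda nq)$ iterations. Together with the first phase we use $28+1$ objectives. ∎

### C. The Third Step: Filling the Whole String

*Proof of Theorem 1:* Reserve the last $\lceil3\log_2L\rceil$ positions as a *counter*, which is a register of one-bit cells. Let $B$ be the set of the other positions, and put $V_1=B$. While $|V_s|\ge L^3$, let $w_s$ be the largest power of two with $4Lw_s\le|V_s|$, and let $V_{s+1}$ be $V_s$ without its first $w_s$ positions. Then
$$w_s>\frac{|V_s|}{8L}\ge\frac{L^2}{8}, \tag{2}$$
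so there are $O(L^2)$ indices $s$, and they fit into the counter.

The schedule starts with one phase that sets all bits to zero. Before *round* $s$, the individual agrees with $z$ on $B\setminus V_s$ and is zero on $V_s$. The round has three parts.

1) Set the counter to $s$.
2) Write the next $w_s$ bits of $z$ by Lemma 3 on $V_s$, under a lock on $B\setminus V_s$.
3) Set $V_{s+1}$ to zero in one phase, under a lock on $B\setminus V_{s+1}$.

All required parities are determined by $z$. Parts 2 and 3 use $2\cdot29+2=60$ objectives on $B$ for each $s$. By Lemma 2 with the counter as the register, $2\cdot60+26=146$ objectives serve all rounds.

After the last round, $O(L^3)$ positions remain, including the counter. We write them by Lemma 1 with one-bit cells, under a lock on all other positions. In total there are $1+146+26=173$ objectives, and none of them depends on $z$ or $\varepsilon$.

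The rounds take $O(L^2)\cdot O(\lambda nL)$ iterations, and the remaining positions take $O(L^3)\cdot O(\lambda n)$. The number of phases is $O(n\log L)\le n^2$. With $\lambda=\ln(n^3/\varepsilon)$, the probability that some phase fails is at most $\varepsilon$. ∎

### D. Simulating Black-Box Algorithms

**Theorem 2** (Universality)**.** *For every class of targets with black-box complexity $Q$ there is a target-only agent that uses the portfolio of Theorem 1 and has expected runtime $O(Qn\log^3n\log(nQ))$ on every target in the class.*

*Proof:* Take a black-box algorithm with at most $2Q$ expected queries. By Markov's inequality it queries an optimum within $M=\lceil4Q\rceil$ queries with probability at least $1/2$.

The agent simulates these $M$ queries. To answer a query $z$, it runs the schedule for $z$ with $\varepsilon=1/(4M)$ and takes the last target value received. With probability at least $1/4$, all schedules succeed and an optimum is reached. The agent repeats the simulation until this happens. No restart is needed, because the schedules work from any individual. ∎

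Each iteration of Algorithm 1 needs only one evaluation of $f$. Therefore *a class can be solved in polynomially many expected iterations by selection from a fixed portfolio if and only if its black-box complexity is polynomial*, and one portfolio serves all classes.

### E. Optimizing JUMP Without Bridges

The class $\{\mathrm{JUMP}_{l,z}:z\in\{0,1\}^n\}$ has black-box complexity $O(n)$ for every $l\le\lfloor n/2\rfloor-1$ [5]. So Theorem 2 gives $O(n^2\log^4n)$ for all these gaps. Except for the widest gaps, we can save a factor $n$.

**Theorem 3** (Runtime on JUMP)**.** *There are a portfolio of constant size and a target-only agent, both depending only on $n$, with expected runtime $O(n\log^4n)$ on $\mathrm{JUMP}_{l,z}$ for all $z$ and all $l\le n/2-2\sqrt{n\ln n}$.*

*Proof:* Let $D$ be one half of the positions. Number them in binary, and let $D_j\subseteq D$, for $1\le j\le L$, contain the positions whose $j$-th digit is one. In the other half choose a cell $P$ of size $\lfloor n/4\rfloor$ and a disjoint register of $q=\lceil\log_2(2L+4)\rceil$ cells of size $\lfloor n/(5q)\rfloor$.

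We use the instructions "give the cell $D$ the value $b$" and "give the cell $P$ the value $x[D_j]$". They are implemented as in (1), with $U$ the complement of the register. Lemma 2 turns them into 28 objectives. With $\lambda=4\ln n$, one instruction takes $O(q^2\lambda)$ iterations, including the setting of the register.

The agent first steers to a uniformly random string $x^0$ of its own choice. Suppose for the moment that it is told which mutations are accepted. It repeats the following $\lceil2n\ln n\rceil$ times.

1) It toggles the value of $D$. Exactly one uniformly random position $i\in D$ is flipped.
2) For each $j$ it copies $x[D_j]$ to $P$. A mutation is accepted exactly when the two values differ. Since the agent knows $x[P]$, it learns $x[D_j]$.

The changes of the values $x[D_j]$ are the digits of $i$. So the agent keeps track of all bits in $D$ and of all parities needed for locks. If the target equals $\mathrm{OM}_z$ throughout, its change at the flip of position $i$ reveals $z_i$. With probability $1-o(1)$ no phase fails and every position of $D$ is flipped. The procedure takes $O(nL^2q^2\lambda)=O(nL^4)$ iterations.

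We now show that the target does equal $\mathrm{OM}_z$ throughout. The agent's choices and the acceptance decisions depend on $x^0$ only through the parities of $D$, of the $D_j$, of $P$, of the register cells and of the set of remaining positions. These parities have at most $2^{L+q+3}\le n^2$ joint values. Hence, once the mutated positions are fixed, the individual at time $t$ is $x^0\oplus F$, where $F$ belongs to a list of at most $n^2$ strings that does not depend on $x^0$. By Hoeffding's inequality and a union bound over this list,
$$\Pr\left[\,|\mathrm{OM}_z(x^t)-n/2|\ge2\sqrt{n\ln n}\,\right]\le n^2\cdot2n^{-8}.$$
Thus, with probability $1-o(1)$, we have $l<\mathrm{OM}_z(x^t)<n-l$ during the whole procedure. In that case a mutation is accepted exactly when the target value changes, so a target-only agent can carry the procedure out.

The agent does the same for the other half, with 28 more objectives, and then steers to the string it has learned. This attempt takes $O(nL^4)$ iterations and succeeds with probability $1-o(1)$. The agent repeats it if necessary. ∎

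## IV. MODIFICATION WITH TWO AUXILIARY OBJECTIVES

With only two objectives, all information must be carried by the lengths of the runs in a schedule. This turns out to be enough.

**Theorem 4** (Two objectives)**.** *There are two injective polynomial-time computable objectives $G_0,G_1$ with the following property. For every $z$ there is a schedule of length $O(n\log^4n)$ during which RLS visits $z$ with probability at least $(\log n)^{-O(1)}$, from every initial individual.*

*Consequently, for every class of black-box complexity $Q$, some informed agent with the portfolio $\{G_0,G_1\}$ has expected runtime $Qn(\log n)^{O(1)}$.*

The exponent is a large absolute constant, which we do not optimize. We call an iteration with objective number $a$ an *$a$-step*.

### A. Measuring the Length of a Run

Let $k$ be a constant number of *modes*, let $\Lambda$ be a large integer, and put $E=(k+2)\Lambda$. A *timer* has one cell of exactly $w$ positions for each pair $(\mu,i)$ with $1\le\mu\le k$ and $0\le i\le E$. Let $v$ be the vector of the cell values, and let $e_{\mu,i}$ be the unit vectors.

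The *track* of mode $\mu$ is the path $\tau_\mu(0),\dots,\tau_\mu(2E)$, where
$$\tau_\mu(2i)=e_{\mu,i},\qquad\tau_\mu(2i+1)=e_{\mu,i}+e_{\mu,i+1}.$$
For $i>\Lambda$, the *link* of $(\mu,i)$ is the vector $e_{\mu,i}+e_{\nu,0}$. Here $\nu$ is given by $\nu\Lambda<i\le(\nu+1)\Lambda$ if $i\le(k+1)\Lambda$, and $\nu=\mu$ otherwise. The track of $\mu$ and the links of the pairs $(\mu,i)$ have mode $\mu$. All other vectors have mode $1$. Define
$$h_1(v)=\begin{cases}j+1,&v=\tau_\mu(j),\\-|v|,&\text{otherwise,}\end{cases}\qquad
h_0(v)=\begin{cases}2\Lambda+3-j,&v=\tau_\mu(j),\ j\le2\Lambda,\\2,&v\text{ is a link},\\1,&v=e_{\mu,i},\ i>\Lambda,\\-|v|,&\text{otherwise.}\end{cases}$$

Suppose that each mode $\mu$ has a pair of objectives $g_{\mu,0},g_{\mu,1}$ on positions outside the timer. The timer combines them into the two objectives $\langle h_a(v),g_{\mathrm{mode}(v),a}\rangle$, $a\in\{0,1\}$. Adjacent vectors have different values of $h_a$, so the moves of the timer do not depend on the other bits.

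A *pulse for $\nu$* consists of $t=\lceil(2\nu+1)\Lambda n/w\rceil$ 1-steps followed by $3t$ 0-steps.

**Lemma 4** (Timer)**.**

1) *On a track, a 1-step moves the timer one place forward with probability $w/n$, unless it is at the end. At the places $1,\dots,2\Lambda$, a 0-step moves it one place back with probability $w/n$. These steps make no other moves, and 0-steps leave place $0$ fixed.*
2) *With probability $1-e^{-\Omega(\Lambda)}$, a pulse for $\nu$ leads from $e_{\mu,0}$ to $e_{\nu,0}$, and the mode passes directly from $\mu$ to $\nu$.*
3) *With probability $1-e^{-\Omega(\Lambda)}$, a run of at least $4En/w$ 1-steps leads from $e_{\mu,0}$ to $e_{\mu,E}$. Subsequent 0-steps lead through the link of $(\mu,E)$ back to $e_{\mu,0}$. The mode stays $\mu$.*
4) *Every vector other than the $e_{\mu,0}$ has a neighbour with larger $h_0$.*

*Proof:* Part 1 follows from the definitions, since a track vector has no neighbours on any track except its predecessor and successor.

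Under $h_0$, the only accepted move from $e_{\mu,i}$ with $i>\Lambda$ goes to its link. The only accepted move from the link goes to $e_{\nu,0}$. The zero vector is improved by adding any one, and a vector with a negative value is improved by removing any one. Together with part 1, this proves part 4.

The number of forward moves in a run of 1-steps is binomial, truncated at $2E$. Part 3 now follows from the Chernoff bound.

For a pulse, the same bound shows that with probability $1-e^{-\Omega(\Lambda)}$ the 1-steps end within $\Lambda/2$ places of place $(2\nu+1)\Lambda$. Then $v$ is a sum of one or two vectors $e_{\mu,i}$ with $\nu\Lambda<i\le(\nu+1)\Lambda$. The 0-steps lead to one of these vectors, then to its link, and then to $e_{\nu,0}$. Each of these at most three moves has probability at least $w/n$ per iteration. So $3t$ iterations suffice with probability $1-e^{-\Omega(\Lambda)}$. ∎

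### B. Writing All but a Few Bits

We use two kinds of timers. A *slow timer* has one-bit cells and $\Lambda=\Lambda'=\lceil C\log_2L\rceil$, where $C$ is a sufficiently large constant. It occupies the last $r=O(\log L)$ positions and is preceded by a *flag* bit $c$. Let $u$ be the first $n'=n-r-1$ bits.

In this subsection we ignore the flag, and assume that the slow timer starts at some $e_{\mu,0}$. We write $u$ by the construction of Section III-C, applied to the first $n'$ positions with $\varepsilon=1/n$, after two changes.

*Fast timers.* In round $s$ we place a timer with 29 modes and $\Lambda=\lceil CL\rceil$ in the second half of $V_s$. It has $O(L)$ cells, so their common size can be $\Omega(w_s)$. The rest of $V_s$ still has at least $2Lw_s$ positions, and we apply Lemma 3 to it. Each of the 29 objectives of that lemma becomes a mode whose two objectives are equal.

Part 2 of the round now starts with $n$ 0-steps. By Lemma 4(4), the fast timer needs $O(L)$ improvements to reach some $e_{\mu,0}$. By (2), each has probability $\Omega(L^2/n)$ per iteration, so this happens with probability $1-e^{-\Omega(L^2)}$. Changes in the rest of $V_s$ during this time are harmless, because Lemma 3 works from any state.

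After that, each phase of Lemma 3 is preceded by the pulse for its mode and is executed with 0-steps. By Lemma 4(2), this only prolongs the phases. A fast pulse has length $O(nL/w_s)\le n$. The fast pulses add $O(nL\log L)$ iterations per round, and all of them succeed with probability $1-o(1)$.

*The slow timer.* Part 2 of a round now uses one of four pairs of objectives, depending on the parities of the counter and of $B\setminus V_s$. These pairs become modes of the slow timer. Every other objective of Section III-C becomes a mode with two equal objectives. We also add the modes $\mathrm{hold}_0$ and $\mathrm{hold}_1$, where both objectives of $\mathrm{hold}_p$ are the lock on $u$ with parity $p$. The number of modes is constant.

We change the slow mode by slow pulses, and execute the phases outside part 2 with 0-steps. There are $O(L^3)$ slow pulses, and all succeed with probability $1-o(1)$ for large $C$.

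Both timers react to the same steps, so we must check that they do not disturb each other.

**Lemma 5** (Two timers)**.** *Add $8\Lambda'n$ 0-steps after part 2 of each round. Then, with probability $1-o(1)$, the modified schedule writes the prescribed $u$ and leaves the slow timer at some $e_{\mu,0}$. Its length is $O(nL^4)$.*

*Proof:* First consider the effect of slow pulses on a fast timer. The pulse that starts part 2 activates the fast timer only during its 0-steps. The pulse that ends part 2 begins with at least $n$ 1-steps. By (2) and Lemma 4(3), the fast timer keeps its mode during this pulse with probability $1-e^{-\Omega(L)}$, so the new block is preserved. Part 3 then erases the fast timer, and its locks do not involve the timer's bits.

Now consider the effect of fast pulses on the slow timer. Let $j$ be the place of the slow timer on its track. Fix an iteration of part 2 in which $j$ changes from $0$ to $1$. Let $t_0$ and $t_1$ count the 0-steps and 1-steps since then. By Lemma 4(1), until $j$ reaches $0$ or $2\Lambda'+1$, a 1-step multiplies the expectation of $2^j$ by $1+1/n$, and a 0-step multiplies it by $1-1/(2n)$. So until then
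$$2^j\exp\left(\frac{t_0/2-t_1}{n}\right)$$
is a supermartingale with initial value $2$.

Each run of 1-steps in part 2 has length at most $n$ and is followed by at least three times as many 0-steps. Hence $t_1\le n+t_0/3$, and the supermartingale is at least $2^j/e$. By the maximal inequality, $j$ reaches $2\Lambda'+1$ before $0$ with probability at most $e4^{-\Lambda'}$.

Each of the $O(nL^4)$ iterations starts such an excursion with probability at most $1/n$. The total probability of leaving the places $0,\dots,2\Lambda'$ is therefore $O(L^44^{-\Lambda'})=o(1)$. The added 0-steps return the slow timer to place $0$ with probability $1-e^{-\Omega(\Lambda')}$ in each round.

The slow pulses and the added steps take $O(nL^3\Lambda')$ iterations, so the total length is $O(nL^4)$. ∎

### C. Reaching the Remaining Bits

The flag and the slow timer have only $O(\log\log n)$ bits, so we can afford to guess them. The difficulty is to keep $u$ locked while doing so.

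*Proof of Theorem 4:* From now on $v$, $E$ and $h_a$ refer to the slow timer. Let $X_0=e_{\mathrm{hold}_0,E}$, and let $X_1$ be the link of $(\mathrm{hold}_1,E)$. With $\mathrm{dist}$ denoting the Hamming distance, put
$$H_a(c,v)=\begin{cases}0,&c=0,\ v=X_a,\\1+\mathrm{dist}(v,X_a),&c=1,\\h_a(v)+2r+2,&c=0,\ v\ne X_a.\end{cases}$$
Every value in the third case exceeds every value in the second. Let $G_a=\langle H_a,g\rangle$, where $g=g_{\mathrm{mode}(v),a}$ if $c=0$, and $g$ is the lock on $u$ with parity $a$ if $c=1$.

While $c=0$ and $v\neq X_a$, the objective $G_a$ rejects flips of the flag and acts as in Section IV-B, except that it never enters $X_a$. The successful runs described there use neither $X_0$ nor $X_1$.

Let $p$ be the parity of the first $n'$ bits of $z$. The schedule for $z$ has four stages.

1) *Reset.* We make $nL$ 0-steps. Every pair $(c,v)$ other than the $(0,e_{\mu,0})$ has a neighbour with larger $H_0$. This is immediate for $c=1$ and for $v=X_0$. In the other cases it follows from Lemma 4(4), because a vector that $h_0$ improves to $X_0$ can also be improved to another unit vector. As $H_0$ has $O(r)$ values, some $(0,e_{\mu,0})$ is reached in $O(rn)$ expected iterations. By Markov's inequality, this stage succeeds with probability $1-o(1)$.

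2) *Writing.* We write the first $n'$ bits of $z$ by Lemma 5 and send the pulse for $\mathrm{hold}_p$. Now $u$ is locked.

3) *Moving to $X_p$.* We make $4En$ 1-steps, which lead to the end of the track with probability $1-o(1)$. For $p=0$ this is $X_0$. For $p=1$ we add $n$ 0-steps. With probability $(1-1/n)^{n-1}\ge1/e$ they make exactly one move, which leads to $X_1$.

4) *Guessing.* We make three blocks of $n$ $p$-steps. Consider the following event for the last $r+1$ positions. In the first and third blocks only the flag is mutated, once in each. In the second block exactly the positions where $X_p$ differs from the last $r$ bits of $z$ are mutated, once each.

In this event the flag becomes $1$, then $v$ moves away from $X_p$ to the last $r$ bits of $z$, and then the flag returns to $0$ unless $v=X_p$. The string $u$ stays locked until that last flip. Since $(0,X_p)$ was visited at the start of the stage, $z$ is visited in all cases.

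A block with $d\le r+1$ prescribed positions behaves as required with probability
$$\frac{n(n-1)\cdots(n-d+1)}{n^d}\left(1-\frac{r+1}{n}\right)^{n-d}=(1\pm o(1))\,e^{-(r+1)}.$$
So the schedule visits $z$ with probability $\Omega(e^{-3r})=L^{-O(1)}$.

The argument never relies on the acceptance of a tie. We may therefore replace $G_a$ by $\langle G_a,\mathrm{bin}\rangle$, which is injective. An informed agent then knows the current individual. It answers a query $z$ of a black-box algorithm by repeating the schedule for $z$ until $z$ is visited, which takes $nL^{O(1)}$ expected iterations. ∎

On JUMP, the feedback and the number of auxiliary objectives used in [1] are already sufficient.

**Corollary 1.** *With the portfolio $\{G_0,G_1\}$, a target-only agent has expected runtime $n^2(\log n)^{O(1)}$ on $\mathrm{JUMP}_{l,z}$ for all $z$ and all $l\le n/2-2\sqrt{n\ln n}$.*

*Proof:* For $u$ of even parity, stages 1 and 2 end in $(u,0,e_{\mathrm{hold}_0,0})$ with probability $1-o(1)$. A majority over $O(\log n)$ repetitions gives the target value of this string with error probability at most $n^{-2}$.

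The agent reads these values for a uniformly random even $u$ and for the $n'-1$ strings obtained by flipping bit $1$ and one other bit $i$. All queried strings are within distance $r+4$ of one uniformly random string. So with probability $1-o(1)$ the target equals $\mathrm{OM}_z$ on all of them.

The value stays the same exactly when one of $u_1,u_i$ is correct and the other is not. This leaves two candidates for the first $n'$ bits of $z$. The schedule of Theorem 4 depends only on these bits, and the agent runs it for both candidates. It repeats the whole attempt until it succeeds. ∎

## V. COMPARISON WITH LOWER BOUNDS

The bounds in this section hold even if the agent sees the current individual. The first shows that Theorem 4, and Theorem 2 for polynomial $Q$, are optimal up to polylogarithmic factors.

**Theorem 5** (Overhead)**.** *For every integer $2\le Q\le2^{n/10}$ there is a class of black-box complexity at most $Q$ on which every portfolio and every agent have worst-case expected runtime $\Omega(Qn\log n)$.*

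*Proof:* For distinct strings $z_1=0^n,z_2,\dots,z_Q$, let $f(z_i)=1+\mathrm{bin}(z_{i+1})$ for $i<Q$, let $f(z_Q)=2^n+1$, and let $f=0$ elsewhere. Following the pointers takes $Q$ queries.

Choose $z_2,\dots,z_Q$ uniformly at random. We postpone drawing $z_{i+1}$ until $z_i$ is first generated, and treat undrawn strings as absent. During the first $Qn^2$ iterations this matters only if some $z_i$ equals another $z_j$ or a string generated before $z_i$ was drawn. That has probability $O(Q^2n^22^{-n})=o(1)$.

Consider the $\lfloor(n\ln n)/2\rfloor$ iterations after $z_i$ is generated. By the coupon collector estimate, with probability $1-o(1)$ at least $n^{1/3}$ positions are never mutated in them, and $z_{i+1}$ differs from $z_i$ in at least two of these positions. The individual starts within distance one of $z_i$, so $z_{i+1}$ is then not generated in these iterations. By Markov's inequality, with probability $1-o(1)$ this happens for at least half of the indices $i<Q$. ∎

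**Theorem 6** (One objective)**.** *For every objective $g$ there is a class of black-box complexity at most $2$ on which every agent with the portfolio $\{g\}$ has worst-case expected runtime $\Omega(2^n)$.*

*Proof:* Replacing values by ranks, we may assume that $g$ takes values in $\{0,\dots,2^n-1\}$. Let $f_z(z)=4^n$, and let $f_z(x)=2^ng(x)+\mathrm{bin}(z)$ for $x\ne z$. One query reveals $z$.

Until $z$ is generated, $f_z$ and $g$ accept the same mutations. So the run follows RLS on $g$, whatever the agent does. In $t$ iterations it generates a uniformly random $z$ with probability at most $(t+1)2^{-n}$. ∎

The last bound confirms the remark of [1] about other hidden strings, for objectives of the usual kinds. Call $g$ *simple* if there is a *centre* $y$ such that either $g$ is a function of $\mathrm{OM}_y$, or $g$ never decreases when a bit is changed to agree with $y$. Bridges and JUMP functions with arbitrary hidden strings are simple, and so are LEADINGONES and all linear functions.

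**Theorem 7** (Simple objectives)**.** *Let a portfolio consist of at most $2^{n/20}$ simple objectives. Let $l\ge1$ and $d=\min\{l,\lfloor n/100\rfloor\}$. For all but a $2^{-\Omega(n)}$ fraction of the strings $z$, every agent has expected runtime at least $(n/(5d))^d$ on $\mathrm{JUMP}_{l,z}$, even if it knows $z$.*

*Proof:* By Hoeffding's inequality, all but a fraction $2(2^{n/20}+1)e^{-2(0.24)^2n}=2^{-\Omega(n)}$ of the strings $z$ have distance between $0.26n$ and $0.74n$ from $0^n$ and from every centre. Fix such a $z$.

A string at distance $j\in[1,d]$ from $z$ has distance between $n/4$ and $3n/4$ from every centre. There, each auxiliary objective accepts either no flips or at least $n/4$ flips, and the target accepts all flips. So an accepted flip goes towards $z$ with probability at most $4j/n\le0.04$.

Put $\Delta_j=j!\,(5/n)^j$. Let the potential at distance $j$ be $\Phi(j)=\sum_{i=j}^d\Delta_i$, which is zero for $j>d$. For $1\le j\le d$, its expected change in an accepted flip is at most
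$$\frac{4j}{n}\Delta_{j-1}-0.96\,\Delta_j\le0.$$
For $j>d$ it grows by at most $\Delta_d$ per iteration. The potential starts at $0$ and must reach $\Phi(0)\ge1$. By the additive drift theorem, the expected runtime is at least $1/\Delta_d\ge(n/(5d))^d$. ∎

## VI. CONCLUSION AND FUTURE WORK

We showed that selection from a constant number of fixed auxiliary objectives makes RLS as powerful as unrestricted black-box optimization. For classes of polynomial complexity, the worst-case overhead per query lies between $\Omega(n\log n)$ and $O(n\log^4n)$. For informed agents, two auxiliary objectives are necessary and sufficient for a nearly linear overhead. On JUMP with $l\le n/2-2\sqrt{n\ln n}$, nearly linear runtime is possible without placing the optimum in the auxiliary objectives, although not with simple objectives once the gap grows.

Three questions remain. The first is the exact power of the logarithm in Theorem 1. The second is whether two objectives suffice for target-only agents on all classes, which we proved only for JUMP in the above range. The third is whether a standard learning agent can exploit some problem-independent portfolio. By Theorem 2, on classes of polynomial black-box complexity any obstacle to this must come from the learning rule.
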